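\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\H}{\mathcal{H}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EG}{\mathbb{E}_{\mathcal G}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\DeclareMathOperator{\Haus}{Haus}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}

\title{A K\=omura theorem for semigroups of compact attainable sets with the sharp spreading exponent $1/2$}
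\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-continuous semigroups of compact attainable sets $S(t)x$, on a closed convex subset of a separable Hilbert space, that satisfy Filippov's estimate $\Haus(S(t)x,S(t)y)\le e^{Lt}|x-y|$. No underlying differential inclusion is assumed. We show that every such semigroup has a densely defined generator $F$. If $\diam S(t)x\le Mt^{\alpha}(1+|x|)$ for $t\le1$ and some $\alpha>1/2$, then $F$ satisfies a one-sided Lipschitz condition in resolvent form, and $S(t)x=\lim_n(I-\frac tnF)^{-n}x$ in the Hausdorff distance. The generator therefore determines the semigroup within this class. The exponent is sharp: we construct two different semigroups with the same generator whose attainable sets have diameter $o(\sqrt t)$. The proof joins trajectories to implicit Euler sequences through ensembles of particles that carry a random clock and are reset to their mean at random times. A diffusive fishery model with harvesting at the boundary gives an example with $\alpha=3/4$.
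\end{abstract}

\section{Introduction}

Let $\H$ be a separable real Hilbert space and $D\subset\H$ a nonempty closed convex set. We consider maps $S(t)\colon D\tto D$, $t\ge0$, with nonempty compact values, such that $S(t)x\to\{x\}=S(0)x$ as $t\downarrow0$ and
\begin{equation}\label{intro}
S(t+s)x=S(t)\bigl(S(s)x\bigr),\qquad \Haus\bigl(S(t)x,S(t)y\bigr)\le e^{Lt}|x-y|.
\end{equation}
The set $S(t)x$ represents the states attainable from $x$ in time $t$. The inequality in \eqref{intro} is normally the conclusion of a Filippov theorem. Here it is the hypothesis, and we ask: \emph{does this estimate force the existence of a differential inclusion $\dot x\in F(x)$ from which all the attainable sets can be recovered?}

Filippov \cite{Fil} proved the estimate for Lipschitz inclusions. Donchev and Farkhi \cite{DF} proved it under the \emph{one-sided Lipschitz} (OSL) condition, which asks that for all $x,y$ and $v\in F(x)$ there be $w\in F(y)$ with $\langle w-v,y-x\rangle\le L|y-x|^2$. Jourani, Narv\'aez and Vilches \cite{JNV} recently obtained it for Volterra sweeping processes with an OSL perturbation, and proposed to study the resulting attainable sets along the lines of Roxin's generalized dynamical systems \cite{Rox}. Existence for OSL perturbations of maximal monotone operators is treated in \cite{JT}. For a given inclusion, Frankowska \cite{Fra} studied generators of the attainable-set semigroup, and Wolenski \cite{Wol} proved an explicit exponential formula in the Lipschitz case. Beyn and Rieger \cite{BR} proved convergence of the implicit Euler scheme for OSL inclusions in finite dimensions, and Rieger and Weth \cite{RW} studied the corresponding stationary inclusions in Hilbert spaces.

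For single-valued semigroups, the question is answered by K\=omura's theorem \cite{Kom}; see also \cite{CP,Bre}. Every continuous contraction semigroup on $D$ is generated by a maximal monotone operator, from which it is recovered by the Crandall--Liggett formula \cite{CL}. For set-valued semigroups, the answer turns out to depend on how fast the attainable sets spread. A bounded multivalued perturbation of a monotone operator spreads them at most linearly in time, but a boundary control can spread them like $t^\alpha$ with $\alpha<1$. We show that \emph{the critical exponent is $1/2$}.

The results are as follows.

\smallskip\noindent
(C1) \emph{Existence of the generator} (Proposition~\ref{prop:gen}). With no assumption on the spreading, $S$ has a generator $F$ with domain dense in $D$. The resolvent $J_\lambda=(I-\lambda F)^{-1}$ has nonempty compact values on $D$ when $\lambda L<1$. From every point of $\dom F$ there starts a locally Lipschitz trajectory solving $\dot x\in F(x)$.

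\smallskip\noindent
(C2) \emph{The generation theorem} (Theorem~\ref{thm:main}). Suppose that $\diam S(t)x\le Mt^\alpha(1+|x|)$ for $t\le1$, with $\alpha>1/2$. Then the set of implicit Euler approximations converges to the set of trajectories, uniformly on bounded intervals. In particular,
\[
S(t)x=\lim_{n\to\infty}\Bigl(I-\frac tnF\Bigr)^{-n}x
\]
in the Hausdorff distance. Only the diameters are restricted, so the trajectories themselves may have an arbitrarily poor modulus of continuity.

\smallskip\noindent
(C3) \emph{Sharpness} (Theorem~\ref{thm:sharp}). On a compact convex set there are two different semigroups with $L=0$, diameters $o(\sqrt t)$ and the same generator. Moreover, (C1) fails if compact values are replaced by closed bounded values (Example~\ref{ex:noncompact}).

\smallskip
The classical proofs do not extend to (C2). They compare one Euler point with an average of many time shifts of a trajectory, while \eqref{intro} supplies a different matching motion for each shift. The resulting error is the spreading speed times the oscillation of the trajectory. For $\alpha<1$ the first factor may be infinite, and the second comes with no rate.

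We interpolate between trajectories and Euler sequences instead. Particles follow the semigroup and carry a random clock that ticks at rate $1/\lambda$. At rate $1/s$, each particle is reset to the mean of all the particles whose clock shows the same value. For $s=\infty$ this describes trajectories, and for $s\downarrow0$ it describes the implicit Euler scheme with step $\lambda$. A cancellation between variances shows that halving $s$ moves the ensemble by at most $Cs^{(2\alpha-1)/8}$, \emph{uniformly in $\lambda$}. These errors are summable when $\alpha>1/2$. Random clocks in exponential formulas go back to Chung \cite{Chu} and Chernoff \cite{Che}, and the resetting is in the spirit of Brenier's transport-collapse method \cite{Bren}.

Sections~\ref{sec:prel} and~\ref{sec:ass} contain the tools and the assumptions. Section~\ref{sec:gen} constructs the generator, and Section~\ref{sec:red} proves the reduction to ensembles. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:app} gives the counterexamples and the fishery model, and Section~\ref{sec:con} lists what remains open.

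\section{Mathematical Preliminaries}\label{sec:prel}

The norm of $\H$ is $|\cdot|$ and its closed unit ball is $\mathbb B$. We write $d(x,A)$ for the distance to a set, $\Haus$ for the Hausdorff distance and $\cco$ for the closed convex hull. Recall that $\cco$ preserves compactness and does not increase Hausdorff distances. For an $\H$-valued random variable, $\Var\xi:=\E|\xi-\E\xi|^2$. A number is called \emph{dyadic} if it equals $2^{-j}$ for an integer $j\ge0$.

We use two fixed point theorems. A strict contraction for the Hausdorff distance on a complete metric space, with nonempty closed bounded values, has a fixed point \cite{Nad}. So does a map of a nonempty compact convex subset of a Banach space into itself that has a closed graph and nonempty convex values \cite{BK}. The next two lemmas are standard.

\begin{lemma}\label{lem:fix}
Let $\mathcal C$ be a nonempty closed convex subset of a Hilbert space, and let $\Phi\colon\mathcal C\tto\mathcal C$ be a strict contraction with nonempty compact values. Every $\Psi\subset\Phi$ with closed graph and nonempty convex values has a fixed point.
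\end{lemma}
\begin{proof}
The map $\mathcal K\mapsto\cco\Phi(\mathcal K)$ is a strict contraction of the complete space of nonempty compact convex subsets of $\mathcal C$. Its fixed point is mapped into itself by $\Psi$, so \cite{BK} applies.
\end{proof}

\begin{lemma}\label{lem:co}
If $\mathcal K\subset\H$ is nonempty and compact, then $d(b,\mathcal K)^2\le d(b,\cco\mathcal K)^2+(\diam\mathcal K)^2$ for all $b\in\H$.
\end{lemma}
\begin{proof}
Let $p$ be the projection of $b$ onto $\cco\mathcal K$. Some $x\in\mathcal K$ satisfies $\langle x-p,p-b\rangle\le0$, and then $|x-b|^2\le|x-p|^2+|p-b|^2$.
\end{proof}

\section{Technical Assumptions}\label{sec:ass}

A constant $L\ge0$ is fixed throughout.

\begin{itemize}[leftmargin=3.2em]
\item[$(\mathsf H^S)$] The maps $S(t)\colon D\tto D$, $t\ge0$, have nonempty compact values, and:
\begin{enumerate}[label=(\alph*)]
\item $S(0)x=\{x\}$ and $S(t+s)x=S(t)(S(s)x)$;
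\item $\Haus(S(t)x,\{x\})\to0$ as $t\downarrow0$, for every $x\in D$;
\item $\Haus(S(t)x,S(t)y)\le e^{Lt}|x-y|$.
\end{enumerate}
\item[$(\mathsf H^S_\alpha)$] There is $M\ge0$ such that $\diam S(t)x\le Mt^\alpha(1+|x|)$ for all $x\in D$ and $t\in[0,1]$.
\end{itemize}

A \emph{trajectory} is a map $z\colon[0,\infty)\to D$ with $z(t)\in S(t-s)z(s)$ whenever $s\le t$. We write $G_hx:=\cco S(h)x$. The map $G_h\colon D\tto D$ is $e^{Lh}$-Lipschitz and has compact convex values.

\begin{remark}\label{rem:traj}
The following consequences of $(\mathsf H^S)$ will be used freely. Let $\mathcal K\subset D$ be compact.
\begin{enumerate}[label=(\roman*)]
\item Since $\Haus(S(t+s)x,S(t)x)\le e^{Lt}\Haus(S(s)x,\{x\})$, the map $(t,x)\mapsto S(t)x$ is continuous. Hence $\bigcup_{t\le T}S(t)\mathcal K$ is compact, and (b) holds uniformly on it. By the Arzel\`a--Ascoli theorem, the trajectories starting in $\mathcal K$ form a compact set for locally uniform convergence.
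\item Points $x_{i+1}\in S(t_{i+1}-t_i)x_i$ on a grid $0=t_0<t_1<\cdots$ without accumulation points lie on a trajectory. Indeed, insert midpoints repeatedly by (a), and extend by continuity using (i).
\item Given a trajectory $z$ and $y_0\in D$, some trajectory $y$ from $y_0$ satisfies $|y(t)-z(t)|\le e^{Lt}|y_0-z(0)|$. To see this, apply (c) on finer and finer grids and use (i) and (ii).
\end{enumerate}
\end{remark}

\section{The Generator and Its Resolvent}\label{sec:gen}

In this section we assume $(\mathsf H^S)$. The following definition is B\'enilan's integral inequality \cite{Ben}, with the quantifiers of the OSL condition.

\begin{definition}\label{def:gen}
The \emph{generator} $F\colon D\tto\H$ of $S$ is defined as follows: $v\in F(x)$ if from every $y_0\in D$ there starts a trajectory $y$ such that, for all $0\le t_1\le t_2$,
\begin{equation}\label{evi}
\tfrac12|y(t_2)-x|^2-\tfrac12|y(t_1)-x|^2\le\int_{t_1}^{t_2}\bigl(\langle v,y(t)-x\rangle+L|y(t)-x|^2\bigr)\,dt.
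\end{equation}
For $a\in D$ and $\lambda>0$ we set $J_\lambda a:=\{x\in D\colon(x-a)/\lambda\in F(x)\}$.
\end{definition}

When $S$ is single-valued and $L=0$, the operator $-F$ is the maximal monotone operator of K\=omura's theorem. The next lemma passes to a weak limit by means of the compactness of the values, as in Markin's fixed point theorem \cite{Mar}.

\begin{lemma}\label{lem:closed}
Let $h_n\downarrow0$, $x_n\in D$ and $v_n\in\H$. Suppose that one of the following holds for all $n$:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $v_n\in F(x_n)$;
\item $x_n+h_nv_n\in S(h_n)x_n$;
\item $x_n+h_nv_n\in G_{h_n}x_n$, and $(\mathsf H^S_\alpha)$ holds with $\alpha>1/2$.
\end{enumerate}
If $x_n\equiv x$ and $v_n\rightharpoonup v$, then $v\in F(x)$. If $v_n=(x_n-a_n)/\lambda_n$, where $a_n\to a\in D$, $\lambda_n\to\lambda>0$ and $\lambda L<1$, then a subsequence of $(x_n)$ converges strongly to a point of $J_\lambda a$.
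\end{lemma}
\begin{proof}
In cases (ii) and (iii), for every $y\in D$ there is $y^+\in S(h_n)y$ with
\[
|y^+-x_n-h_nv_n|^2\le e^{2Lh_n}|y-x_n|^2+r_n(y).
\]
Here $r_n=0$ in case (ii). In case (iii), Lemma~\ref{lem:co} allows $r_n(y)=(\diam S(h_n)y)^2$, which is $o(h_n)$ uniformly on bounded sets. Expanding the square gives
\[
|y^+-x_n|^2\le e^{2Lh_n}|y-x_n|^2+2h_n\langle v_n,y^+-x_n\rangle+r_n(y).
\]
Iterate from a given $y_0\in D$ and interpolate by a trajectory $y^n$. These trajectories are equicontinuous. Hence, on every bounded time interval, $(y^n,x_n,v_n)$ satisfies \eqref{evi} up to an error $o(1)(1+|x_n|^2+|v_n|^2)$. In case (i) such trajectories exist by definition. Passing to a convergent subsequence of $(y^n)$ proves the first assertion.

For the second assertion, the inequality on $[0,1]$ yields
\[
\bigl(\lambda^{-1}-L-o(1)\bigr)|x_n|^2\le C(1+|x_n|).
\]
Along a subsequence, therefore, $x_n\rightharpoonup x\in D$, $|x_n-x|\to\rho$ and $v_n\rightharpoonup v:=(x-a)/\lambda$. For each $y_0$, a cluster point $y$ of $(y^n)$ satisfies \eqref{evi} with the additional term $-(\lambda^{-1}-L)\rho^2(t_2-t_1)$ on the right. Thus $v\in F(x)$. Taking $y_0=x$, $t_1=0$ and $t_2\downarrow0$ gives $\rho=0$.
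\end{proof}

\begin{proposition}\label{prop:gen}
Under $(\mathsf H^S)$ the following assertions hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\lambda L<1$ and $a\in D$, then $J_\lambda a$ is nonempty and compact. If $\lambda L\le1/4$, then
\[
\Haus(J_\lambda a,\{a\})\le4\sup_{t\le\lambda}\Haus(S(t)a,\{a\}).
\]
In particular, $\dom F$ is dense in $D$.
\item For every $x\in D$, $\lim_{t\downarrow0}d(x,S(t)x)/t=d(0,F(x))\in[0,\infty]$.
\item From every $x\in\dom F$ there starts a locally Lipschitz trajectory. Every trajectory satisfies $\dot z(t)\in F(z(t))$ wherever it is differentiable.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) For $h<\lambda$ and $q=h/\lambda$, the map $x\mapsto(1-q)S(h)x+qa$ is a strict contraction of $D$. A fixed point satisfies $x+h(x-a)/(\lambda-h)\in S(h)x$. Cases (ii) and (i) of Lemma~\ref{lem:closed} now show that $J_\lambda a$ is nonempty and compact.

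Let $x\in J_\lambda a$ and $R=|x-a|$, and let $\mu$ be the supremum in the statement. Inequality \eqref{evi} on $[0,\lambda]$, with $y_0=a$, gives $R^2\le2\mu R+\lambda L(R+\mu)^2$. Hence $R\le4\mu$.

(b) If $v\in F(x)$, then \eqref{evi} with $y_0=x$ and Gr\"onwall's inequality give $d(x,S(t)x)\le|v|te^{Lt}$. Conversely, by Lemma~\ref{lem:closed}, weak limits of difference quotients $(x_t-x)/t$, with $x_t\in S(t)x$, belong to $F(x)$.

(c) Let $x_0=x$, and let $x_1$ be a nearest point to $x$ in $S(h)x$. Choose $x_{i+1}\in S(h)x_i$ with $|x_{i+1}-x_i|\le e^{Lh}|x_i-x_{i-1}|$. By (b), the interpolating trajectories have a locally Lipschitz cluster point as $h\downarrow0$. The last statement follows from Lemma~\ref{lem:closed}.
\end{proof}

A \emph{$\lambda$-chain} from $x_0\in D$ is a sequence with $x_k\in J_\lambda x_{k-1}$ for all $k\ge1$. For $h<\lambda$ and $q=h/\lambda$, an \emph{$(h,\lambda)$-chain} from $x_0$ is a sequence $(y_k)_{k\ge1}$ in $D$ such that
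\begin{equation}\label{hchain}
y_k=(1-q)w_k+qw_{k-1},\qquad w_k\in G_hy_k,\qquad w_0=x_0.
\end{equation}

\begin{proposition}\label{prop:res}
Assume also $(\mathsf H^S_\alpha)$ with $\alpha>1/2$, and let $\lambda L<1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For all $v\in F(x)$ and $a\in D$ there are $y\in D$ and $w\in F(y)$ with
\begin{equation}\label{osl}
y-\lambda w=a,\qquad\langle w-v,y-x\rangle\le L|y-x|^2.
\end{equation}
Consequently, $\Haus(J_\lambda a,J_\lambda a')\le|a-a'|/(1-\lambda L)$ for $a,a'\in D$.
\item Let $h_n\downarrow0$. Every sequence of $(h_n,\lambda)$-chains from $x_0$ has a subsequence converging termwise to a $\lambda$-chain. Every $\lambda$-chain from $x_0$ is a termwise limit of $(h_n,\lambda)$-chains.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $a_h\to a$ in $D$ as $h\downarrow0$. By Lemma~\ref{lem:fix} there is $y_h=(1-q)w_h+qa_h$, where $w_h$ is the projection of $x$ onto $G_hy_h$. Then $v_h:=(w_h-y_h)/h=(y_h-a_h)/(\lambda-h)$. By Lemma~\ref{lem:closed}, every sequence $h\downarrow0$ has a subsequence along which $y_h\to y\in J_\lambda a$. Moreover,
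\[
h\langle v_h,y_h-x\rangle\le\tfrac12d(x,S(h)y_h)^2-\tfrac12|y_h-x|^2\le h\bigl(\langle v,y-x\rangle+L|y-x|^2\bigr)+o(h),
\]
where the last step uses \eqref{evi} from $y_h$ and equicontinuity. This proves \eqref{osl}. If $x-\lambda v=a'$, then \eqref{osl} gives $(1-\lambda L)|y-x|\le|a-a'|$.

(b) In \eqref{hchain}, $(w_k-y_k)/h=(y_k-w_{k-1})/(\lambda-h)$. The first statement follows from Lemma~\ref{lem:closed}, by induction on $k$ and a diagonal extraction. For the second, apply the construction of (a) inductively, with $x=x_k$, $v=(x_k-x_{k-1})/\lambda$ and $a_h=w_{k-1}$. Here $a=a'$, so the only cluster point is $x_k$.
\end{proof}

\section{Reduction to Ensembles with Random Resets}\label{sec:red}

In this section we assume $(\mathsf H^S)$, $(\mathsf H^S_\alpha)$ with $1/2<\alpha\le1$, and
\begin{equation}\label{norm}
0\in D,\qquad S(t)0\subset Mt^\alpha\mathbb B\quad\text{for }t\le1.
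\end{equation}
By Proposition~\ref{prop:gen}(b), this holds after translating any point of $\dom F$ to the origin and enlarging $M$. Constants denoted by $C$ depend only on $L$, $M$ and $\alpha$.

\begin{lemma}\label{lem:orbit}
There is $c\ge1+L$, depending only on $L,M,\alpha$, such that $\gamma(t):=ct^\alpha e^{ct}$ satisfies
\[
S(t)0\subset\gamma(t)\mathbb B,\qquad\diam S(t)x\le\gamma(t)(1+|x|)\qquad(t\ge0,\ x\in D).
\]
Moreover, if $h\le1$ and $\xi_{i+1}\in G_h\xi_i$ for $i<n$, then some trajectory $\zeta$ from $\xi_0$ satisfies
\[
|\xi_n-\zeta(nh)|\le c\,h^{\alpha-1/2}(nh)^{1/2}e^{cnh}(1+|\xi_0|)\le\gamma(nh)(1+|\xi_0|).
\]
\end{lemma}
\begin{proof}
Iterating \eqref{norm} and $(\mathsf H^S)$(c) bounds the points of $S(t)x$ by $e^{Lt}|x|+M(t+1)e^{L(t+1)}$. This gives the first two estimates for $t\ge1$, and for $t\le1$ they are assumed. By Lemma~\ref{lem:co} we can choose $\zeta_{i+1}\in S(h)\zeta_i$, with $\zeta_0=\xi_0$, so that
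\[
|\xi_{i+1}-\zeta_{i+1}|^2\le e^{2Lh}|\xi_i-\zeta_i|^2+M^2h^{2\alpha}(1+|\zeta_i|)^2.
\]
Summing gives the last estimate.
\end{proof}

Fix a dyadic $s_*\le1/(8c)$ and set $\kappa:=256c^2/s_*$. Let $0<\lambda\le1/\kappa$, and let $h\le\lambda/4$ be dyadic. Put $q:=h/\lambda$ and $\beta:=1-q+qe^{-\kappa\lambda}$. Then
\begin{equation}\label{beta}
\beta\le e^{-\kappa h/2},\qquad\beta e^{2Lh}\le e^{-h}.
\end{equation}

\subsection{Ensembles}

Let $\omega=(a_i,u_i)_{i\ge0}$ be the coordinates of a product probability space $\Omega$. All of them are independent, $a_i\in\{0,1\}$ has mean $q$, and $u_i$ is uniform on $\{h,2h,\dots,1\}$. A \emph{state} is a pair $(k,\omega)\in\mathbb Z\times\Omega$. Here $k$ is the reading of the clock and $\omega$ is the history, read backwards in time. The preceding state is
\[
\pi(k,\omega):=\bigl(k-a_0,(a_{i+1},u_{i+1})_{i\ge0}\bigr).
\]
Thus the clock of $\pi^n(k,\omega)$ reads $k-\Theta_n$, where $\Theta_n:=a_0+\dots+a_{n-1}$. For $Z\colon\mathbb Z\times\Omega\to\H$ set
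\[
\|Z\|^2:=\sum_{k\in\mathbb Z}\lambda e^{-\kappa\lambda k}\,\E|Z(k,\cdot)|^2,\qquad(\Pi Z)_k:=\E Z(k,\cdot),\qquad Z^\perp:=Z-\Pi Z.
\]
Sequences are regarded as functions independent of $\omega$, and chains from $0$ are extended by $0$ for $k\le0$. The operator $\Pi$ is an orthogonal projection, and $\|Z\circ\pi\|^2=\beta\|Z\|^2$.

The \emph{age} of a state is $\nu:=\min\{n\ge0\colon\Theta_n\ge k\}$. For $k\ge1$ it is a sum of $k$ independent geometric variables of parameter $q$, so that
\begin{equation}\label{age}
\E(\nu h)=\lambda k,\qquad\Var(\nu h)\le\lambda^2k,\qquad\E e^{8c\nu h}\le(1-8c\lambda)^{-k}\le e^{16c\lambda k}.
\end{equation}
Let $\mathcal D$ be the closed convex set of $D$-valued functions of finite norm that vanish for $k\le0$ and, for $k\ge1$, depend only on $k$ and $(a_i,u_i)_{i<\nu}$. These data generate countably many atoms, of finite total weight.

\begin{definition}
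Let $s\in[h,s_*]$ be dyadic, or let $s=\infty$, and put $\theta:=h/s$. Given $W\in\mathcal D$, define $Z,y,X\in\mathcal D$ by
\[
Z:=W\circ\pi,\qquad y:=\Pi Z,\qquad X:=\begin{cases}y&\text{if }u_0\le\theta,\\ Z&\text{otherwise.}\end{cases}
\]
These functions form an \emph{$s$-ensemble}, with \emph{mean} $y$, if $W\in G_hX$ at all states with $k\ge1$. We refer to the ensemble by the letter $Z$.
\end{definition}

Thus $Z$ is the position before a possible reset, $X$ the position after it, and $W$ the position one step later. Note that $Z$ does not depend on $u_0$. We first identify the two extreme scales.

\begin{lemma}\label{lem:ends}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The means of the $h$-ensembles are exactly the $(h,\lambda)$-chains from $0$.
\item If $z$ is a trajectory from $0$, then $W=z(\nu h)$ defines an $\infty$-ensemble $Z$. With $z^\lambda_k:=z(\lambda\max\{k,0\})$, one has $\|Z-z^\lambda\|\to0$ as $\lambda\downarrow0$, uniformly in $h$.
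\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $s=h$, then $X=y$, and $w=\Pi W$ satisfies \eqref{hchain} by convexity. Conversely, \eqref{hchain} and \eqref{norm} give $(1-\lambda L)|w_k|\le|w_{k-1}|+M\lambda h^{\alpha-1}$. Hence $\|w\|<\infty$, and we may take $W=w$.

(ii) For $k\ge1$ we have $X=Z=z((\nu-1)h)$, so $W\in G_hX$. The rest follows from \eqref{age}, the continuity of $z$ and the bound $|z(t)|\le ce^{2ct}$.
\end{proof}

Ensembles of two scales are called \emph{matched} if $|W-W'|\le e^{Lh}|X-X'|$ at all states.

\begin{lemma}\label{lem:match}
Let $s'<s\le\infty$. Every ensemble of one of these scales is matched to an ensemble of the other. If $Z$ and $Z'$ are matched, of scales $s$ and $s'$, then
\begin{equation}\label{match}
h\|Z-Z'\|^2+\theta'\|(Z-Z')^\perp\|^2\le(\theta'-\theta)\|Z^\perp\|^2.
\end{equation}
\end{lemma}
\begin{proof}
At any scale the map $W\mapsto X$ is linear, and $\|X\|^2\le\|Z\|^2=\beta\|W\|^2$. Let $\Phi(W)$ be the set of $V\in\mathcal D$ with $V\in G_hX$ for $k\ge1$. It is a product, over countably many atoms, of compact convex sets, and its elements are dominated by $e^{Lh}|X|+M$. Hence it is compact. By \eqref{beta}, $\Phi$ is a strict contraction.

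Let $\bar W,\bar X$ belong to the given ensemble. The condition $|V-\bar W|\le e^{Lh}|X-\bar X|$ defines a map $\Psi\subset\Phi$ with closed graph and convex values. Its values are nonempty because $G_h$ is $e^{Lh}$-Lipschitz. Lemma~\ref{lem:fix} gives a matched ensemble.

By \eqref{beta}, $(1+h)\|Z-Z'\|^2\le\|X-X'\|^2$. Since $Z$ and $Z'$ do not depend on $u_0$,
\begin{align*}
\|X-X'\|^2&=\theta\|y-y'\|^2+(\theta'-\theta)\|Z-y'\|^2+(1-\theta')\|Z-Z'\|^2\\
&=\|Z-Z'\|^2+(\theta'-\theta)\|Z^\perp\|^2-\theta'\|(Z-Z')^\perp\|^2.\qedhere
\end{align*}
\end{proof}

\subsection{The variance estimate}

When $s'=s/2$, the two variance terms in \eqref{match} almost cancel. We now prove this. Let $Z$ be an $s$-ensemble with $s\le s_*$, and set
\[
N=N(Z):=1+\|Z\|+s^{-1/2}\|Z^\perp\|,\qquad\varepsilon:=s^{\alpha-1/2}\le1.
\]
The number of steps since the last reset is $\n:=\min\{i\ge1\colon u_i\le\theta\}$. It is independent of the $a_i$ and has law $p_n=\theta(1-\theta)^{n-1}$. Since $h\le s\le1/(8c)$,
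\begin{equation}\label{moment}
\E\bigl[(\n h)^{2\alpha}e^{4c\n h}\bigr]\le Cs^{2\alpha},\qquad\E e^{4c\n h}\le C.
\end{equation}
For $n\ge0$ choose $f_n(i)\in S(nh)y_i$ if $i\ge1$, and put $f_n(i):=0$ if $i\le0$. Define
\[
\tilde Z(k,\omega):=f_\n(k-\Theta_\n),\qquad\tilde y:=\Pi\tilde Z.
\]
If $k-\Theta_\n\ge1$, then $Z(k,\omega)$ is the endpoint of an orbit of $G_h$ with $\n$ steps starting from $y_{k-\Theta_\n}$. Otherwise it is the endpoint of an orbit with fewer than $\n$ steps starting from $0$. By Lemma~\ref{lem:orbit},
\begin{equation}\label{point}
|Z-\tilde Z|\le2\gamma(\n h)\bigl(1+|y_{k-\Theta_\n}|\bigr)\mathbf 1_{k\ge1}.
\end{equation}
Together with \eqref{moment}, this gives
\begin{equation}\label{tilde}
\|y-\tilde y\|\le\|Z-\tilde Z\|\le C\varepsilon\sqrt s\,(1+\|Z\|).
\end{equation}

Suppose now that $s\ge2h$. Let $\m:=\min\{i\ge1\colon u_i\le2\theta\}$, and let $\EG$ denote the conditional expectation given $k$, $\m$, $\Theta_\m$ and the event $\{u_\m\le\theta\}$.

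\begin{lemma}\label{lem:var}
One has $\ \|Z-\EG Z\|\ge\frac1{\sqrt2}\|Z^\perp\|-C\varepsilon^{1/2}\sqrt s\,N$.
\end{lemma}
\begin{proof}
\textbf{Step 1 (the profile of least variance).}
On sequences of finite norm define
\[
(Kf)_k:=\beta^{-1/2}\bigl((1-q)f_k+qf_{k-1}\bigr).
\]
The shift is a multiple of a unitary operator, so $K$ is normal. By Jensen's inequality and $q\le1/4$, the operator $A:=K^*K$ satisfies $\frac14I\le A\le I$. Put $B:=\theta^{-1}(A^{-1}-I)\ge0$. If $\mathbf g$ is geometric on $\{1,2,\dots\}$ with parameter $\vartheta$, then
\begin{equation}\label{geom}
\E A^{\mathbf g}=\bigl(I+(\theta/\vartheta)B\bigr)^{-1}.
\end{equation}
For a family of sequences $g=(g_n)_{n\ge1}$, let $[g](k,\omega):=\beta^{-\n/2}g_\n(k-\Theta_\n)$. Then
\[
\|[g]\|^2=\sum_np_n\|g_n\|^2,\qquad\Pi[g]=\sum_np_nK^ng_n.
\]
We have $\tilde Z=[g]$ with $g_n:=\beta^{n/2}f_n$. Define $Z^\circ:=[g^\circ]$, where $g_n^\circ:=(K^*)^n(I+B)\tilde y$. By \eqref{geom}, $\Pi Z^\circ=\tilde y$ and $\|Z^\circ\|^2=\langle(I+B)\tilde y,\tilde y\rangle$. Moreover,
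\[
\langle Z^\circ,\tilde Z-Z^\circ\rangle=\bigl\langle(I+B)\tilde y,\Pi(\tilde Z-Z^\circ)\bigr\rangle=0.
\]
Set $V:=\|\tilde Z^\perp\|^2$ and $V_0:=\langle B(I+B/2)^{-1}\tilde y,\tilde y\rangle$. It follows that
\begin{equation}\label{lower}
V=\langle B\tilde y,\tilde y\rangle+\|\tilde Z-Z^\circ\|^2\ge V_0+\|\tilde Z-Z^\circ\|^2.
\end{equation}

\noindent\textbf{Step 2 (the opposite inequality).}
We claim that
\begin{equation}\label{upper}
V\le V_0+C\varepsilon sN^2.
\end{equation}
Take two independent histories with the same reading $k$. The difference of the two values of $\tilde Z$ has squared norm $2V$. Let $n$ be the larger and $l$ the smaller of the two values of $\n$, and let $r:=n-l$. Then $l$ is geometric with parameter $\theta(2-\theta)$ and is independent of $r$. The event $\{r=0\}$ has probability $\varrho:=\theta/(2-\theta)$, and conditionally on $r\ge1$ the law of $r$ is $(p_r)$.

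Let $i=k-\Theta_n$ and $i'=k-\Theta'_l$ be the readings at the two last resets. For $k\ge1$,
\begin{equation}\label{two}
|f_n(i)-f_l(i')|\le e^{Llh}|f_r(i)-f_0(i')|+4e^{Lnh}\gamma(nh)(1+|y_i|).
\end{equation}
Indeed, if $i,i'\ge1$, this follows from $(\mathsf H^S)$(c), from $S(lh)f_r(i)\subset S(nh)y_i$ and from the diameter bound. For nonpositive indices we use in addition $S(t)0\subset\gamma(t)\mathbb B$. For $k\le0$ the left side of \eqref{two} vanishes.

In \eqref{two}, replace $f_0=y$ by $\tilde y$ wherever it occurs, and put $g_0:=\tilde y$. By \eqref{beta}, this changes the norm of the right side by at most $2\|y-\tilde y\|$. For fixed $l$ and $r$, the indices $i,i'$ are independent, and the squared norm of $f_r(i)-f_0(i')$ equals
\[
\beta^l\bigl(\|g_r\|^2+\|\tilde y\|^2-2\langle K^rg_r,A^l\tilde y\rangle\bigr).
\]
The average over $r$ of the bracket is $(1-\varrho)V+2\langle(I-A^l)\tilde y,\tilde y\rangle$. By \eqref{geom},
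\[
2(I-\E A^l)=(1+\varrho)B\Bigl(I+\frac B{2-\theta}\Bigr)^{-1}\le(1+\varrho)B(I+B/2)^{-1}.
\]
Using $\beta e^{2Lh}\le1$, \eqref{moment} and \eqref{tilde}, we obtain
\[
\sqrt{2V}\le\bigl((1-\varrho)V+(1+\varrho)V_0\bigr)^{1/2}+C\varepsilon\sqrt s\,N.
\]
Since $\sqrt V\le C\sqrt s\,N$, this implies $2V\le(1-\varrho)V+(1+\varrho)V_0+C\varepsilon sN^2$, which gives \eqref{upper}.

\noindent\textbf{Step 3 (the conditional variance of $Z^\circ$).}
The event $\{u_\m\le\theta\}$ has probability $1/2$ and is independent of $\m$. On this event $\n=\m$, so $\EG Z^\circ=Z^\circ$. On its complement $\n=\m+r$, where $r$ has law $(p_r)$ and is independent of $\m$. There,
\[
\EG Z^\circ=\beta^{-\m/2}\Bigl(\sum_rp_rK^rg^\circ_{\m+r}\Bigr)(k-\Theta_\m)=\beta^{-\m/2}\bigl((K^*)^\m\tilde y\bigr)(k-\Theta_\m).
\]
Hence, by \eqref{geom} with $\vartheta=\theta$ and $\vartheta=2\theta$,
\[
\|Z^\circ-\EG Z^\circ\|^2=\tfrac12\E\bigl[\langle A^\m(I+B)\tilde y,\tilde y\rangle-\langle A^\m\tilde y,\tilde y\rangle\bigr]=\tfrac12V_0.
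\]
Finally, \eqref{tilde}, \eqref{lower} and \eqref{upper} give
\[
\|Z-Z^\circ\|\le C\varepsilon^{1/2}\sqrt s\,N,\qquad\|Z^\perp\|\le\sqrt{V_0}+C\varepsilon^{1/2}\sqrt s\,N.
\]
The lemma follows.
\end{proof}

\subsection{Change of scale}

\begin{proposition}\label{prop:red}
Let $s\in[h,s_*]$ be dyadic and $\delta:=(2\alpha-1)/8$. The following hold with $C$ independent of $s$, $h$ and $\lambda$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Every $s$-ensemble satisfies $\|Z\|\le C$ and $\|Z^\perp\|^2\le Cs$.
\item Every $s$-ensemble lies within $Cs^\delta$ of an $h$-ensemble for the norm $\|\cdot\|$, and conversely.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Step 1 (halving the scale).}
Let $Z$ and $Z'$ be matched, of scales $s$ and $s/2$, and let $N=N(Z)$. Inequality \eqref{match} reads
\begin{equation}\label{half}
s\|Z-Z'\|^2+2\|(I-\EG)(Z-Z')\|^2+2\|\EG(Z-Z')^\perp\|^2\le\|Z^\perp\|^2.
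\end{equation}
In particular, $1+\|Z'\|\le2N$. The last reset of $Z'$ occurred $\m$ steps ago, so $\EG\tilde Z'=\tilde Z'$. By \eqref{tilde}, $\|Z'-\EG Z'\|\le C\varepsilon\sqrt s\,N$. Lemma~\ref{lem:var} therefore bounds the second term of \eqref{half} from below by $\|Z^\perp\|^2-C\varepsilon^{1/2}sN^2$. Consequently,
\[
\|Z-Z'\|+s^{-1/2}\|\EG(Z-Z')^\perp\|\le C\varepsilon^{1/4}N.
\]
The same lemma gives
\[
\|\EG Z^\perp\|^2=\|Z^\perp\|^2-\|Z-\EG Z\|^2\le\tfrac12\|Z^\perp\|^2+C\varepsilon^{1/2}sN^2.
\]
Hence $\|(Z')^\perp\|\le\|Z^\perp\|/\sqrt2+C\varepsilon^{1/4}\sqrt s\,N$. As $\varepsilon^{1/4}=s^\delta$, we have proved
\begin{equation}\label{step}
\|Z-Z'\|\le Cs^\delta N(Z),\qquad N(Z')\le(1+Cs^\delta)N(Z).
\end{equation}

\noindent\textbf{Step 2 (the scale $s_*$).}
By \eqref{point}, an $s_*$-ensemble satisfies $|Z|\le4ce^{2c\n h}(1+|y_{k-\Theta_\n}|)\mathbf 1_{k\ge1}$. By \eqref{beta},
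\[
\sum_np_n\beta^ne^{4cnh}\le\theta\sum_{n\ge1}e^{-\kappa nh/4}\le\frac4{\kappa s_*}=\frac1{64c^2}.
\]
Thus $\|Z\|\le C+\frac12\|y\|\le C+\frac12\|Z\|$, and so $N(Z)\le C$.

\noindent\textbf{Step 3 (summation).}
By Lemma~\ref{lem:match}, every $s$-ensemble is joined to an $s_*$-ensemble by successively matched ensembles. The product of the factors $1+Cs^\delta$ over all dyadic $s$ is finite. Hence \eqref{step} gives $N\le C$ at every scale, which is (a). Matching successively between the scales $s$ and $h$, in either direction, and summing \eqref{step} gives (b).
\end{proof}

\begin{corollary}\label{cor:short}
If $\lambda L\le1/4$ and $\lambda n\le1$, then every $\lambda$-chain, with any initial point, satisfies
\[
|x_n|\le e^{2L}|x_0|+C(\lambda n)^\alpha.
\]
\end{corollary}
\begin{proof}
Let $\rho(n)$ be the supremum of $|x_k|$ over all $k\le n$ and all $\lambda$-chains from $0$. By the Lipschitz continuity of $J_\lambda$, every chain satisfies
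\begin{equation}\label{restart}
|x_n|\le e^{2L}|x_k|+\rho(n-k)\qquad(k\le n).
\end{equation}
It suffices to show that $\rho(n)\le C(\lambda n)^\alpha$. For $n<\kappa$ this follows from \eqref{restart} and the bound $\rho(1)\le4M\lambda^\alpha$ of Proposition~\ref{prop:gen}(a).

Let $n\ge\kappa$ and $t=\lambda n$. The semigroup $S^t(r)x:=t^{-\alpha}S(tr)(t^\alpha x)$ on $t^{-\alpha}D$ satisfies the assumptions of this section with the same $L,M,\alpha$. By \eqref{evi}, if $(x_k)$ is a $\lambda$-chain from $0$, then $(t^{-\alpha}x_k)$ is a $(1/n)$-chain for $S^t$. Its norm is at most $C$, by Proposition~\ref{prop:res}(b), Lemma~\ref{lem:ends}(i), Proposition~\ref{prop:red}(a) and Fatou's lemma. Hence $\frac1n\sum_{k\le n}|x_k|^2\le Ct^{2\alpha}$, and $|x_k|\le Ct^\alpha$ for some $k\in[n/2,n]$. Now \eqref{restart} gives $\rho(n)\le C(\lambda n)^\alpha+\rho(\lfloor n/2\rfloor)$, and iteration completes the proof.
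\end{proof}

\section{K\=omura's Theorem for Semigroups of Attainable Sets}\label{sec:main}

Let $\mathcal T(x)$ be the set of trajectories from $x$. Let $\mathcal E_\lambda(x)$ be the set of step functions $t\mapsto x_{\lceil t/\lambda\rceil}$, where $(x_k)$ is a $\lambda$-chain from $x$.

\begin{theorem}\label{thm:main}
Assume $(\mathsf H^S)$, and $(\mathsf H^S_\alpha)$ for some $\alpha>1/2$. Then the generator $F$ has domain dense in $D$ and satisfies the one-sided Lipschitz condition \eqref{osl}. Moreover:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For all $x\in D$ and $T>0$, the Hausdorff distance between $\mathcal E_\lambda(x)$ and $\mathcal T(x)$, for the uniform norm on $[0,T]$, tends to $0$ as $\lambda\downarrow0$.
\item For all $x\in D$ and $t>0$,
\[
\lim_{n\to\infty}\Haus\Bigl(\bigl(I-\tfrac tnF\bigr)^{-n}x,\ S(t)x\Bigr)=0.
\]
\item Two semigroups that satisfy these assumptions and have the same generator coincide.
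\end{enumerate}
\end{theorem}

\begin{proof}
The first statement is contained in Propositions~\ref{prop:gen} and~\ref{prop:res}, and (a) implies (b) and (c). To prove (a), we may assume that $\alpha\le1$. Both $\mathcal T(x)$ and $\mathcal E_\lambda(x)$ are Lipschitz in $x$, uniformly for small $\lambda$, by Remark~\ref{rem:traj}(iii) and Proposition~\ref{prop:res}(a). So we may assume that $x\in\dom F$ and, after a translation, that $x=0$ and \eqref{norm} holds.

\medskip\noindent\emph{Claim 1: For every $z\in\mathcal T(0)$, the distance in $L^2(0,T;\H)$ from $z$ to $\mathcal E_\lambda(0)$ tends to $0$.}

\smallskip\noindent\emph{Proof of Claim 1:}
Fix a dyadic $s\le s_*$, and let $Z^\infty$ be the ensemble of Lemma~\ref{lem:ends}(ii). Then $\|(Z^\infty)^\perp\|\le\|Z^\infty-z^\lambda\|\le\eta(\lambda)$, where $\eta(\lambda)\to0$ is independent of $h$. By Lemma~\ref{lem:match}, there is an $s$-ensemble within $s^{-1/2}\eta(\lambda)$ of $Z^\infty$. Proposition~\ref{prop:red}(b) and Lemma~\ref{lem:ends}(i) then give an $(h,\lambda)$-chain $y$ with
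\[
\|y-z^\lambda\|\le(1+s^{-1/2})\eta(\lambda)+Cs^\delta.
\]
Let $h\downarrow0$. By Proposition~\ref{prop:res}(b) and Fatou's lemma, some $\lambda$-chain satisfies the same bound. Now let $\lambda\downarrow0$, and then $s\downarrow0$.\hfill$\square$

\medskip\noindent\emph{Claim 2: The supremum over $\mathcal E_\lambda(0)$ of the distance in $L^2(0,T;\H)$ to $\mathcal T(0)$ tends to $0$.}

\smallskip\noindent\emph{Proof of Claim 2:}
Fix a dyadic $s\le s_*$ and put $\tau:=s^{2/(2\alpha+1)}$. Then
\[
\sigma:=s/\tau=\tau^{2\alpha}/s=s^{(2\alpha-1)/(2\alpha+1)}
\]
tends to $0$ with $s$. In this proof constants may depend on $T$. The symbol $o(1)$ refers to $\lambda\downarrow0$ with $s$ fixed, uniformly in all other choices.

Given a $\lambda$-chain from $0$, choose $h$ so small that some $(h,\lambda)$-chain is within $\lambda$ of it for $\lambda k\le T+1$. By Proposition~\ref{prop:red}, this $(h,\lambda)$-chain is within $Cs^\delta$ of the mean $y$ of an $s$-ensemble with $\|Z^\perp\|^2\le Cs$. We construct a trajectory close to $y$.

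Since $Z=W\circ\pi$, we have $(1-q)\Var W(k)\le\Var Z(k)$. Put $k_0=0$. For $i=1,2,\dots$, until $\lambda k_i\ge T$, choose $k_i$ with $\lambda k_i\in[(2i-1)\tau,2i\tau]$ so as to minimize $\Var W(k_i)$. Then
\begin{equation}\label{good}
\sum_i\Var W(k_i)\le C\|Z^\perp\|^2/\tau\le C\sigma.
\end{equation}
We choose recursively $\zeta_0=0$ and $\zeta_{i+1}\in S(\lambda(k_{i+1}-k_i))\zeta_i$. These points lie in the compact set $\bigcup_{t\le T+3}S(t)0$.

Suppose that $\zeta_i$ has been chosen. Put $W^\sharp:=\zeta_i$ at the states with $k=k_i$. At the states with $k_i<k\le k_{i+1}$, put $P:=W^\sharp\circ\pi$ and let $W^\sharp$ be the projection of $W$ onto $G_hP$. This recursion terminates almost surely, and $|W^\sharp-W|\le e^{Lh}|P-X|$.

Both $P$ and $W^\sharp$ are endpoints of orbits of $G_h$ from $\zeta_i$. Up to one step, their durations satisfy \eqref{age} with $k-k_i$ in place of $k$. By Lemma~\ref{lem:orbit} and Remark~\ref{rem:traj}(i), the distances from $P(k)$ and $W^\sharp(k)$ to the set
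\[
\mathcal K_k:=S(\lambda(k-k_i))\zeta_i
\]
are $o(1)$ in mean square. Since $\diam\mathcal K_k\le C\tau^\alpha$, it follows that $\Var P(k)\le C\tau^{2\alpha}+o(1)$.

Let $d_k:=\E|W^\sharp(k)-W(k)|^2$ and $e_k:=\E|P(k)-Z(k)|^2=(1-q)d_k+qd_{k-1}$. As $P$ and $Z$ do not depend on $u_0$,
\[
e^{-2Lh}d_k\le(1-\theta)e_k+\theta\,\E|P(k)-y_k|^2\le e_k+\theta\Var P(k).
\]
Rearranging and dividing by $q$ gives
\begin{equation}\label{inblock}
(1-2\lambda L)d_k\le d_{k-1}+\frac\lambda s\Var P(k)\le d_{k-1}+\lambda\bigl(C\sigma+o(1)\bigr).
\end{equation}

At $k=k_{i+1}$, the distance from $\E W(k)$ to $\cco\mathcal K_k$ is at most $\sqrt{d_k}+o(1)$. By Lemma~\ref{lem:co}, there is $\zeta_{i+1}\in\mathcal K_k$ with
\begin{equation}\label{endblock}
\E|\zeta_{i+1}-W(k)|^2\le(1+\tau)d_k+C\tau^{2\alpha}+\Var W(k)+o(1).
\end{equation}
The left side is the initial value of $d$ on the next block.

There are at most $C/\tau$ blocks, $d_0=0$, and $\tau^{2\alpha-1}\le\sigma$. Hence \eqref{good}, \eqref{inblock} and \eqref{endblock} give $d_k,e_k\le C\sigma+o(1)$ on all blocks. Let $z$ be a trajectory with $z(\lambda k_i)=\zeta_i$. Since $z(\lambda k)\in\mathcal K_k$,
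\[
|y_k-z(\lambda k)|\le\sqrt{e_k}+|\E P(k)-z(\lambda k)|\le C\sqrt\sigma+C\tau^\alpha+o(1).
\]
Let $\lambda\downarrow0$, and then $s\downarrow0$.\hfill$\square$

\medskip\noindent\emph{Claim 3: If $\lambda_n\to0$ and $x^n\in\mathcal E_{\lambda_n}(0)$ converges in $L^2(0,T;\H)$ to $z\in\mathcal T(0)$, then the convergence is uniform on $[0,T]$.}

\smallskip\noindent\emph{Proof of Claim 3:}
By a subsequence argument, it suffices to show that $x^n(t_n)\to z(t)$ when $t_n\to t\in[0,T]$ and $x^n\to z$ almost everywhere. For $t=0$ this is Corollary~\ref{cor:short}. Let $t>0$ and $\bar x\in\dom F$, and take $t'<t$, close to $t$, with $x^n(t')\to z(t')$. Corollary~\ref{cor:short}, with the origin moved to $\bar x$, gives
\[
\limsup_n|x^n(t_n)-\bar x|\le e^{2L}|z(t')-\bar x|+C_{\bar x}(t-t')^\alpha.
\]
Let $t'\uparrow t$, and then $\bar x\to z(t)$.\hfill$\square$

\medskip
Since $\mathcal T(0)$ is compact, the three claims prove (a).
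\end{proof}

\section{Counterexamples and an Application}\label{sec:app}

\subsection{Sharpness of the exponent}

\begin{theorem}\label{thm:sharp}
There are a compact convex subset $D$ of a separable Hilbert space and two different semigroups $S_0,S_1$ on $D$ that satisfy $(\mathsf H^S)$ with $L=0$, have the same generator, and obey
\[
\sup_{x\in D}\diam S_\iota(t)x\le C\sqrt{\frac t{\log(2/t)}}\qquad(0<t\le1,\ \iota=0,1).
\]
In particular, assertions \textnormal{(a)}, \textnormal{(b)} and \textnormal{(c)} of Theorem~\ref{thm:main} all fail for $\alpha=1/2$.
\end{theorem}

\begin{proof}
Let $\H$ be the real Hilbert space of sequences $x=(x_n)_{n\ge0}$, with $x_0\in\mathbb R$ and $x_n\in\mathbb C$ for $n\ge1$, such that
\[
|x|^2:=x_0^2+\sum_{n\ge1}\frac{|x_n|^2}{n4^n}<\infty.
\]
Let $D_0=[0,1]$, let $D_n$ be the closed unit disc for $n\ge1$, and let $D=\prod_nD_n$. On $D$ the norm topology is the product topology, so $D$ is compact. The function
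\[
g(x):=\inf_{j\ge0}\ 2^{-j}\sum_{2^j\le n<2^{j+1}}|x_n|\in[0,1]
\]
is upper semicontinuous on $D$, and $|g(x)-g(y)|^2\le2\sum_{n\ge1}|x_n-y_n|^2/n$. Let $S_\iota(t)x$ be the attainable set of the system, understood coordinatewise,
\[
\dot x_0\in Q_0(x):=[0,\iota g(x)]-x_0,\qquad\dot x_n\in Q_n(x):=\mathrm i\,8^nx_n+4^n(D_n-x_n)\quad(n\ge1).
\]

\noindent\emph{The semigroups.}
Solutions remain in $D$, and each coordinate is Lipschitz in time with a constant independent of the solution. The maps $Q_n$ are upper semicontinuous with compact convex values. Hence the solution set is compact, and parts (a) and (b) of $(\mathsf H^S)$ hold.

Write a solution as $\dot x_0=u_0\iota g(x)-x_0$ and $\dot x_n=\mathrm i8^nx_n+4^n(u_n-x_n)$, with measurable controls $u_n(t)\in D_n$. Use the same controls from another initial point. The difference $d$ of the two solutions satisfies
\[
\frac12\frac{d}{dt}\frac{|d_n|^2}{n4^n}=-\frac{|d_n|^2}n\quad(n\ge1),\qquad\frac12\frac d{dt}d_0^2\le\frac14|g(x)-g(y)|^2\le\sum_{n\ge1}\frac{|d_n|^2}n.
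\]
Integrating and summing gives $(\mathsf H^S)$(c) with $L=0$.

Two solutions with the same initial point satisfy $|d_0(t)|\le t$ and $|d_n(t)|\le2\min\{1,4^nt\}$. This gives the diameter bound. Finally, $x_0=1-e^{-t}$, $x_n=e^{\mathrm i8^nt}$ is a solution for $\iota=1$. For $\iota=0$, every solution with the same initial point has $x_0\equiv0$. Thus $S_0\ne S_1$.

\noindent\emph{The generators.}
Every trajectory of $S_0$ is a trajectory of $S_1$, so $F_0\subset F_1$. Conversely, let $v\in F_1(x)$, $n\ge0$ and $\xi\in D_n$. Apply \eqref{evi} on $[0,t]$, starting from the point obtained from $x$ by replacing $x_n$ with $x_n+\rho(\xi-x_n)$, where $0<\rho\le1$. Discard the other coordinates on the left side and divide by $\rho t$. Letting $t\downarrow0$ and then $\rho\downarrow0$, we obtain by upper semicontinuity
\[
\min_{w\in Q_n(x)}\langle w-v_n,\xi-x_n\rangle\le0.
\]
By the minimax theorem there is $w_n\in Q_n(x)$ such that
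\begin{equation}\label{normal}
\langle w_n-v_n,\xi-x_n\rangle\le0\qquad\text{for all }\xi\in D_n.
\end{equation}
For $n\ge1$, the vector $w_n-v_n$ is normal to the disc at $x_n$, hence orthogonal to $\mathrm ix_n$. Therefore
\[
8^n|x_n|\le4^n+|v_n|\le4^n+\sqrt n\,2^n|v|.
\]
Thus $x_n\to0$, so that $g(x)=0$ and $w_0=-x_0$.

Now let $y$ solve the system with $\iota=0$, from any initial point, with the constant controls that produce $w_n$ at $x$. By \eqref{normal}, for every $n\ge0$,
\[
\frac12\frac d{dt}|y_n-x_n|^2=\langle w_n,y_n-x_n\rangle-4^n|y_n-x_n|^2\le\langle v_n,y_n-x_n\rangle.
\]
Integrating and summing with the weights of the norm gives \eqref{evi}. Hence $v\in F_0(x)$.
\end{proof}

\begin{remark}
The example does not depend on the particular form of Definition~\ref{def:gen}. At points of the common domain, $g(x)=0$, so $\Haus(S_0(t)x,S_1(t)x)=o(t)$. At all other points, the difference quotients of both semigroups tend to infinity, by Proposition~\ref{prop:gen}(b). Thus the two semigroups have the same strong, and the same weak, sequential limits of difference quotients at every point.
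\end{remark}

\subsection{The role of compactness}

\begin{example}\label{ex:noncompact}
Let $\Lambda$ be the group of integer-valued functions in $L^1(0,1)$. The kernel $e^{-\|f-g\|_1}$ is positive definite. So there is a separable Hilbert space $\H$ spanned by vectors $e_f$, $f\in\Lambda$, with these inner products. Define unitary operators by $U_fe_g:=e_{f+g}$, and on $D=\H$ set
\[
S(t)x:=\overline{\Bigl\{U_fx\colon f\in\Lambda,\ f\ge0,\ \textstyle\int_0^1f=t\Bigr\}}.
\]
These sets are closed and bounded. They satisfy (a)--(c) of $(\mathsf H^S)$ with $L=0$, provided that the right side of the semigroup law is replaced by its closure.

Let $f_n\ge0$ in $\Lambda$ have integral $t_n\downarrow0$. Fix $\vartheta>0$ and put $k_n=\lfloor\vartheta/t_n\rfloor$. The set $\{f_n\ne0\}$ has measure at most $t_n$, so $\|k_nf_n+g\|_1\to\vartheta+\|g\|_1$ for every $g\in\Lambda$. Hence $U_{f_n}^{k_n}\to e^{-\vartheta}I$ weakly, and
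\[
k_n|U_{f_n}x-x|\ge|U_{f_n}^{k_n}x-x|\longrightarrow|x|\sqrt{2(1-e^{-\vartheta})}.
\]
Dividing by $\vartheta$ and letting $\vartheta\downarrow0$ shows that $d(x,S(t)x)/t\to\infty$ for every $x\ne0$. Thus Proposition~\ref{prop:gen} fails without compactness.
\end{example}

\subsection{A fishery model with harvesting at the boundary}

Consider a diffusive analogue, without memory or state constraint, of the threshold harvesting model of \cite{JNV}. Let $D=\H=L^2(0,1)$, and let $\Gamma$ be a bounded maximal monotone graph in $\mathbb R$, which describes a pointwise threshold rule. The biomass evolves according to
\[
\partial_tx-\partial_\xi^2x+\Gamma(x)\ni0,\qquad\partial_\xi x(t,0)=u(t)\in[0,1],\qquad\partial_\xi x(t,1)=0,
\]
where the measurable control $u$ is the catch at the boundary. Each control determines a unique weak solution. Let $S(t)x$ be the attainable set. The difference $d$ of two solutions, with controls $u$ and $\bar u$, satisfies
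\begin{equation}\label{energy}
\frac12\frac d{dt}|d|^2+|\partial_\xi d|^2\le(\bar u-u)\,d(t,0).
\end{equation}
Equal controls give $(\mathsf H^S)$(c) with $L=0$.

By the Aubin--Lions lemma, the solutions with a given initial point are relatively compact in $L^2(0,T;C[0,1])$. So \eqref{energy} shows that $u\mapsto x(t)$ is continuous from the weak$^*$ topology to the norm topology, and $S(t)x$ is compact.

The trace inequality $|d(t,0)|\le C(|d|+|d|^{1/2}|\partial_\xi d|^{1/2})$ turns \eqref{energy} into $\frac d{dt}|d|^2\le C(|d|+|d|^{2/3})$. Hence $\diam S(t)x\le Ct^{3/4}$ for $t\le1$, which also gives $(\mathsf H^S)$(b). The order $t^{3/4}$ is exact: it is attained for $\Gamma=0$, and a bounded $\Gamma$ changes the solutions only by $O(t)$.

Theorem~\ref{thm:main} therefore applies with $\alpha=3/4$. These attainable sets cannot come from a locally bounded multivalued perturbation of a monotone operator in $\H$, since such a perturbation gives diameters $O(t)$.

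\section{Conclusions}\label{sec:con}

For continuous compact-valued semigroups on a closed convex subset of a separable Hilbert space, Filippov's estimate forces the existence of a densely defined generator. When the attainable sets spread at most like $t^\alpha(1+|x|)$ with $\alpha>1/2$, the generator is one-sided Lipschitz in resolvent form and recovers the semigroup through the exponential formula. At the exponent $1/2$, first-order information no longer determines the dynamics.

Several questions remain open. We have determined the critical power, but not the critical modulus. The counterexample suggests that the exact condition on a diameter bound $\phi(t)$ might be $\int_0^1\phi(t)^2t^{-2}\,dt<\infty$. We have not characterized the operators that occur as generators. Finally, the theory is autonomous and uses the convexity of $D$, so the moving prox-regular sets and general Volterra kernels of \cite{JNV} would require further ideas.

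\end{document}
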